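# A Correction and a Short Proof of the Prior Swapping Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior swapping turns samples drawn under a convenient prior into an estimate of the posterior under another prior. Its main guarantee (Neiswanger & Xing, 2017, Theorem 2.2) says that the semiparametric estimate from $T$ samples in dimension $d$ has mean integrated squared error $O(T^{-4/(4+d)})$. We ask how simply this can be proved. As stated, it is false: we give an example that meets all its assumptions and has error at least of order $(\log T)^{-3/2}$. We then prove the same rate, for the same estimator and loss, under corrected assumptions. The proof rests on one identity and quotes no result from density estimation. The main new assumption is that the ordinary importance weights have a finite second moment, and we show that it is necessary under mild regularity. Consistency in total variation needs no new assumption.

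## 1 Introduction

Neiswanger & Xing (2017), henceforth NX, estimate a target posterior in three stages. Each stage affects the error:

- The posterior under a convenient "false" prior is estimated by a parametric density times a kernel correction (Hjort & Glad, 1995).
- This estimate is multiplied by a ratio of priors, which may be unbounded.
- The product is divided by its integral, which is random.

Our question is: *when does the usual kernel rate survive all three stages, and what is the simplest reason?*

One approach is to quote the bias and variance of the first stage and carry them through the other two. NX do this, and theirs is the only earlier argument for the theorem that we know. It treats the prior ratio and the random integral as constants, and it integrates constant pointwise bounds over a possibly unbounded domain. The conclusion can fail (Sec. 2.1). **We therefore prove a corrected theorem, since the printed one admits no proof.**

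We treat the three stages together. The final estimate is a weighted average of probability densities, each with $L^2$ norm $O(b^{-d/2})$, where $b$ is the bandwidth. The estimate obeys the same bound for every sample. Given this, one identity reduces its error to the fluctuations of two sample means and a Taylor remainder.

Below we give the counterexample, state the corrected guarantee, examine its assumptions, and apply it to two models. All proofs are in the appendix. The main one, in Appendix B.1, needs none of the others.

## 2 Methodology

Let $\theta\in\mathbb R^d$. For data $x_1,\dots,x_n$ and fixed pseudo-data $\alpha_1,\dots,\alpha_k$, put
$$\ell(\theta)=\prod_{i=1}^n p(x_i|\theta),\qquad \ell_\alpha(\theta)=\prod_{j=1}^k p(\alpha_j|\theta)^{n/k}.$$
A target prior $\pi$ and a false prior $\pi_f$ give four probability densities:
$$p\propto\pi\ell,\qquad f\propto\pi_f\ell,\qquad g\propto\pi\ell_\alpha,\qquad q\propto\pi_f\ell_\alpha .$$
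These are the target posterior, the false posterior, and their parametric approximations. The estimator divides by $q$, so we take $\pi_f,\ell_\alpha>0$. Let $r$ be the multiple of $\ell/\ell_\alpha$ for which $p=gr$, and let $\mathcal X=\{f>0\}=\{r>0\}$.

Let $K$ be an even probability density with $\kappa=\sup K<\infty$ and $\sigma^2=\int|y|^2K(y)\,dy<\infty$. For $0<b\le1$, set $K_b(y)=b^{-d}K(y/b)$. Given independent samples $X_1,\dots,X_T\sim f$, the *semiparametric prior swap estimate* is the probability density
$$\hat p(\theta)\propto g(\theta)\sum_{t=1}^T\frac{K_b(\theta-X_t)}{q(X_t)}. \tag{1}$$
If the right side integrates to zero, set $\hat p=g$. NX write $p_s^{sp},p_s^\alpha,T_f$ for our $\hat p,g,T$. We write $\|\cdot\|$ for the $L^2$ norm. The bound of interest is
$$\mathbb E\|\hat p-p\|^2\le c\,T^{-4/(4+d)}\qquad\text{when } b\asymp T^{-1/(4+d)}. \tag{2}$$

### 2.1 The Stated Guarantee and Earlier Work

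Let $\mathcal P(2,L)$ be the Hölder class of densities with $L$-Lipschitz gradient. NX assert (2), uniformly in $p$, under these assumptions:

- **(S1)** $f\le B$.
- **(S2)** The target posterior $p$ and the prior swap density $g$ lie in $\mathcal P(2,L)$.
- **(S3)** For every $\theta$, the map $x\mapsto\log p(x|\theta)$ is $L$-Lipschitz on a set containing the data and pseudo-data.

Several earlier works bear on this claim. Hjort & Glad (1995) find that the bias of the first stage is governed by the second derivative of the correction factor, which is $r$ up to a constant. Our bias step is their calculation.

Weighted kernel estimates are studied by Jones (1991) and by Delyon & Portier (2019). For bounded weights, the latter obtain a pointwise limiting variance proportional to $p^2/f$, and they use its integral as a design criterion.

Miroshnikov & Savelev (2016) point out the difficulty of a random normalizer in a related estimator, and handle it by modifying the loss. We keep the loss. We borrow instead the standard ratio argument for self-normalized importance sampling (IS) with bounded test functions (see Agapiou et al., 2017, Theorem 2.1), and apply it in $L^2$.

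Assumptions (S1)–(S3) allow $p$ to put mass where the samples almost never go.

**Proposition 2.1.** *Let $d=n=k=1$, $x|\theta\sim\mathcal N(\tanh\theta,1)$, $x_1=0$ and $\alpha_1\in[-1,1]$. Let $\pi_f$ be standard normal and $\pi$ standard Cauchy. Then (S1)–(S3) hold. Yet for every kernel $K$ there is $c>0$ such that, for all large $T$ and all $0<b\le1$,*
$$\mathbb E\|\hat p-p\|^2\ge c\,(\log T)^{-3/2}.$$

The cause is the slow growth of Gaussian maxima, which NX use to show that ordinary IS fails. Details are in Appendix A.

### 2.2 Prior Swapping as Importance Sampling

We use the following conditions.

- **(C1) Overlap.** $\rho=\int_{\mathcal X}p^2/f<\infty$.
- **(C2) Stability under smoothing.** For some $H\ge1$ and all $b\le 1$,
$$0<g/H\le K_b*g\quad\text{and}\quad K_b*(g^2)\le H^2g^2\qquad\text{on }\mathcal X.$$
- **(C3) Smoothness.** $\nabla r$ is $L'$-Lipschitz.

The number $\rho$ is the second moment of the IS weight $p/f$, so (C1) allows an unbounded prior ratio. Condition (C2) holds, for example, if $\log g$ is Lipschitz and $K$ is Gaussian or compactly supported. Condition (C3) asks for no smoothness of either prior.

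**Theorem 2.2.** *Under (C1)–(C3), for all $T\ge1$ and $0<b\le1$,*
$$\big(\mathbb E\|\hat p-p\|^2\big)^{1/2}\le 2H^4\sqrt{\frac{\kappa\rho}{Tb^d}}+\frac{HL'\sigma^2}{2}\big(\|g\|+\|p\|\big)\,b^2 .$$
*Hence (2) holds uniformly over any family on which $\rho,H,L',\|g\|,\|p\|$ are bounded.*

On a bounded set, this gives the conclusion of NX in its original form, with a supremum over the Hölder class.

**Corollary 2.2.1.** *Fix a bounded set $\mathcal X_0$, priors with $0<a_1\le\pi/\pi_f\le a_2$ on $\mathcal X_0$, and a positive $g\in\mathcal P(2,L)$. If $b\asymp T^{-1/(4+d)}$, then*
$$\sup_p\ \mathbb E\|\hat p-p\|^2\le c\,T^{-4/(4+d)},$$
*where $p$ ranges over the members of $\mathcal P(2,L)$ that vanish outside $\mathcal X_0$, and $f\propto p\,\pi_f/\pi$.*

Neither result assumes (S3). In the corollary, (S3) would force $p$ to be positive everywhere.

### 2.3 Prior Swapping under Other Conditions

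**Without overlap.** Assumption (S3) gives
$$|\log\ell-\log\ell_\alpha|=\Big|\frac1k\sum_{i,j}\log\frac{p(x_i|\theta)}{p(\alpha_j|\theta)}\Big|\le nL\max_{i,j}|x_i-\alpha_j|. \tag{3}$$
So $r\propto f/q$ is bounded. This is Theorem 2.1 of NX, by their argument. It suffices for consistency in total variation, while the rate requires (C1).

**Theorem 2.3.** *Suppose $r$ is bounded, $b\to0$ and $Tb^d\to\infty$.*

*(a) $\mathbb E\int|\hat p-p|\to0$.*

*(b) If also $f$ and $r$ are positive and continuous, $p\in L^2$, and $K$ has compact support, then*
$$\liminf_{T\to\infty}\ Tb^d\,\mathbb E\|\hat p-p\|^2\ge\|K\|^2\rho .$$
*In particular, (2) then fails whenever $\rho=\infty$.*

**Corollary 2.3.1.** *Assume (S3). Suppose $\log\pi$ is Lipschitz, $\pi_f$ is continuous, $\log\ell$ and $\log\ell_\alpha$ have bounded first and second derivatives, and $K$ has compact support. Then (2) holds if and only if $\rho<\infty$.*

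**With Gaussian tails.** To cover densities $g$ with Gaussian tails, we let $H$ depend on $\theta$. This costs one extra tail estimate.

**Theorem 2.4.** *Assume (S1), $g>0$, and that $K$ is supported in the unit ball. Suppose a measurable function $H\ge1$ satisfies, for all $\theta$ and all $|h|\le1$,*
$$\frac1{H(\theta)}\le\frac{g(\theta+h)}{g(\theta)}\le H(\theta),\qquad |r(\theta+h)+r(\theta-h)-2r(\theta)|\le H(\theta)r(\theta)|h|^2 .$$
*If $V=\int_{\mathcal X}H^4\,(f+p^2/f)<\infty$, then (2) holds.*

## 3 Examples

In both examples, $d=1$ and $K$ is supported in $[-1,1]$.

### 3.1 Sparsity Priors in Robust Location Models

Let $p(x|\theta)=e^{-\psi(x-\theta)}$ with $\psi'$ and $\psi''$ bounded, as for logistic or Student's $t$ noise. Let $\pi$ be Laplace. Then Corollary 2.3.1 applies. With a Cauchy false prior, $\pi/\pi_f$ is bounded, so (2) holds. With a normal false prior, $p^2/f\propto\pi^2\ell/\pi_f$ tends to infinity in the tails, so (2) fails.

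### 3.2 Sparsity Priors in the Normal Mean Model

The running example of NX has $x_i\sim\mathcal N(\theta,1)$, a standard normal $\pi_f$, and a Laplace $\pi$. It falls outside (S2), because $p$ has a kink. Here $r\propto e^{\gamma\theta}$ for some $\gamma$, so $H(\theta)=Ce^{C|\theta|}$ satisfies the inequalities of Theorem 2.4 for large $C$. Also
$$p^2/f\le C\exp\{-(n-1)\theta^2/2+C|\theta|\}.$$
Thus $V<\infty$, and (2) holds, for every $n\ge2$.

## 4 Conclusion

Semiparametric prior swapping is a smoothed form of importance sampling from the false posterior. This view gives a short proof of its rate. It also shows that the rate needs the overlap condition familiar from importance sampling. We do not claim that (C2) and (C3) are the weakest possible conditions. Our upper bounds do not address dependent samples, or an $\alpha$ fitted to the samples used in (1).

---

# Appendix

## A Details on the Counterexample (Sec. 2.1)

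Up to a constant factor, $\ell$ and $\ell_\alpha$ take values in $[e^{-2},1]$ and have bounded first and second derivatives. So $p''$ and $g''$ are bounded, and $f$ is at most $e^2$ times the standard normal density. Also $|\partial_x\log p(x|\theta)|\le2$ for $|x|\le1$. This verifies (S1)–(S3).

Let $R=2\sqrt{\log T}$ and $I=[2R,3R]$. With probability at least $1-2e^2/T$, all samples lie in $[-R,R]$. Work on this event.

By Chebyshev's inequality, each $K_b(\cdot-X_t)$ has mass at most $\sigma^2/R^2$ outside $(-2R,2R)$. Moreover $\sup_Ig\le e^2\inf_{[-2R,2R]}g$. So for large $T$,
$$\int_I\hat p\le\frac{e^2\sigma^2/R^2}{1-\sigma^2/R^2},\qquad\text{whereas}\qquad\int_Ip\ge e^{-2}\int_I\pi\ge\frac{c_1}R .$$
By Cauchy–Schwarz, $\|\hat p-p\|^2\ge R^{-1}\big(\int_I(p-\hat p)\big)^2\ge c_2R^{-3}$. Taking expectations proves Proposition 2.1. ∎

## B Proofs of the Guarantees

Throughout, put $\lambda^2=\kappa b^{-d}$ and
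$$Y_t(\theta)=g(\theta)K_b(\theta-X_t)\frac{r(X_t)}{f(X_t)},\qquad W_t=\int Y_t,\qquad z=\mathbb EW_1 .$$
Bars denote averages over $t$. Since $1/q\propto r/f$ on $\mathcal X$, definition (1) reads $\hat p=\bar Y/\bar W$.

### B.1 The Rate

**Theorem 2.2** (the error bound under (C1)–(C3)).

*Proof.* Let $v_t=p(X_t)/f(X_t)$, so that $\mathbb Ev_t=1$ and $\mathbb Ev_t^2=\rho$. We have $(K_b*g)^2\le K_b*(g^2)$ and $K_b^2\le\lambda^2K_b$. Hence (C2) gives
$$v_t/H\le W_t\le Hv_t,\qquad\|Y_t\|\le\lambda Hv_t. \tag{4}$$
It follows that $z\ge1/H$ and that, for every sample,
$$\|\hat p\|\le\frac{\sum_t\|Y_t\|}{\sum_tW_t}\le\lambda H^2 .$$
Because $\bar Y=\bar W\hat p$, we have the identity
$$z(\hat p-p)=(\bar Y-\mathbb EY_1)-(\bar W-z)\,\hat p+(\mathbb EY_1-zp). \tag{5}$$

Variances of independent terms add. So by (4), the first two terms of (5) have root mean square norms at most $\lambda H\sqrt{\rho/T}$ and $\lambda H^3\sqrt{\rho/T}$.

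For the third term, let $\beta=\mathbb EY_1-p=g\,(K_b*r-r)$. The linear Taylor term of $r$ integrates to zero against $K_b$, so (C3) gives $|\beta|\le\frac12L'\sigma^2b^2g$. As $z=1+\int\beta$,
$$\|\mathbb EY_1-zp\|=\Big\|\beta-p\int\beta\Big\|\le\tfrac12L'\sigma^2b^2\big(\|g\|+\|p\|\big).$$
Add the three bounds and divide by $z\ge1/H$. ∎

**Corollary 2.2.1** (uniformity over the Hölder class on a bounded set).

*Proof.* We check that the constants of Theorem 2.2 are uniform in $p$. Averaging Taylor's inequality over a unit ball bounds every density in $\mathcal P(2,L)$ by $C_0=L/2+1/\mathrm{vol}(\text{unit ball})$. So $\|p\|^2,\|g\|^2\le C_0$.

For (C1), we have $p/f\le a_2/a_1$ on $\mathcal X\subset\mathcal X_0$, so $\rho\le a_2/a_1$.

For (C2), let $D$ be a closed ball containing the $2\sigma$-neighborhood of $\mathcal X_0$, and let $g_0=\min_Dg>0$. On $\mathcal X_0$ we have $g_0\le g\le C_0$ and $K_b*(g^2)\le C_0^2$. Chebyshev's inequality gives $K_b*g\ge3g_0/4$ there.

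For (C3), $\nabla p$ vanishes near $\partial D$, so $|\nabla p|\le L\operatorname{diam}D$. Thus $p$, $1/g$ and their gradients are bounded and Lipschitz on $D$, uniformly in $p$. The same holds for $r=p/g$ and its gradient, which vanish near $\partial D$ and outside $D$. ∎

### B.2 Consistency and Necessity

**Theorem 2.3** (consistency in $L^1$, and the lower bound).

*Proof of (a).* For bounded measurable $\phi$, we have $\int g\,|K_b*\phi-\phi|\to0$. This follows from continuity of translation in $L^1_{\rm loc}$ and dominated convergence.

Let $r\le M$, fix $m>0$, and put $A=\{r\le mf\}$. Write $\bar Y=U+U'$, where $U$ collects the terms with $X_t\in A$. Then $\mathbb EU=g\,K_b*(r1_A)\to p1_A$ in $L^1$, and likewise $\mathbb EU'\to p1_{A^c}$. Also
$$\operatorname{Var}U(\theta)\le g(\theta)^2\lambda^2mM/T,$$
so $\mathbb E\|U-\mathbb EU\|_1\to0$. Since $U'\ge0$,
$$\limsup_{T\to\infty}\mathbb E\|\bar Y-p\|_1\le2\int_{A^c}p .$$
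The right side tends to zero as $m\to\infty$. Finally,
$$\|\hat p-\bar Y\|_1=|1-\bar W|\le\|\bar Y-p\|_1 .$$
This proves (a), and shows that $\bar W\to1$ in probability.

*Proof of (b).* Put $\Delta(\theta,\eta)=p(\eta)\hat p(\theta)-p(\theta)\hat p(\eta)$. Lagrange's identity, applied to $p$ and $\hat p-p$, gives
$$\iint\Delta^2\le2\|p\|^2\|\hat p-p\|^2. \tag{6}$$
Fix $\theta\ne\eta$ with $p(\theta)p(\eta)>0$. When $\bar W>0$, the product $\bar W\Delta$ is the average of the independent terms $p(\eta)Y_t(\theta)-p(\theta)Y_t(\eta)$. These terms are $O(b^{-d})$ and have bounded means, and $Y_t(\theta)Y_t(\eta)=0$ for small $b$. By continuity of $r^2/f$, each has variance $b^{-d}(s^2+o(1))$, where
$$s^2=\|K\|^2p(\theta)^2p(\eta)^2\Big(\frac1{f(\theta)}+\frac1{f(\eta)}\Big).$$

Since $Tb^d\to\infty$, Lindeberg's condition holds. So $\sqrt{Tb^d}\,\bar W\Delta-\mu_T$ converges in law to $\mathcal N(0,s^2)$ for some constants $\mu_T$. Take any subsequence on which $\mu_T\to\mu\in[-\infty,\infty]$, and recall that $\bar W\to1$. If $\mu$ is finite, $\sqrt{Tb^d}\,\Delta$ converges in law to $\mathcal N(\mu,s^2)$. Otherwise its modulus tends to infinity in probability. Hence $\liminf Tb^d\,\mathbb E\Delta^2\ge s^2$.

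Now $\iint s^2=2\|K\|^2\|p\|^2\rho$, so Fatou's lemma and (6) give the claim. ∎

**Corollary 2.3.1** (the rate holds exactly when $\rho<\infty$).

*Proof.* The function $\log g$ is Lipschitz, so (C2) holds and the density $g$ is bounded. By (3), $r$ is bounded, and hence so is $p$. The Hessian
$$\nabla^2r=r\,\big(\nabla^2\log r+(\nabla\log r)(\nabla\log r)^\top\big)$$
is bounded, which gives (C3). Apply Theorem 2.2 if $\rho<\infty$, and Theorem 2.3(b) otherwise. ∎

### B.3 Gaussian Tails

**Theorem 2.4** (the rate when $H$ depends on $\theta$).

*Proof.* Here $C$ denotes constants depending only on $B,V,K$. The bounds (4) hold with $H=H(X_t)$. We have $\int Hp\le\sqrt V$ and $\|Hp\|^2\le BV$. By Jensen's inequality, $z\ge\int p/H\ge V^{-1/2}$.

Since $K$ is even, $\beta=g(K_b*r-r)$ satisfies $|\beta|\le\frac12\sigma^2b^2Hp$. Therefore
$$\mathbb E\|\bar Y-\bar Wp\|^2\le\Big\|\beta-p\int\beta\Big\|^2+\frac1T\mathbb E\|Y_1-W_1p\|^2\le C\Big(b^4+\frac{\lambda^2}T\Big).$$
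On the event $\bar W\ge z/2$, we have $\|\hat p-p\|\le2\sqrt V\,\|\bar Y-\bar Wp\|$. So this event contributes at most $C(b^4+\lambda^2/T)$ to the error.

On its complement, we use $\|\hat p\|\le\lambda\max_tH(X_t)^2$, which gives $\|\hat p-p\|^2\le C\lambda^2\sum_tH(X_t)^4$. For each $t$, the complement lies in the event $F_t=\{\sum_{j\ne t}W_j<zT/2\}$, which is independent of $X_t$.

Take $u=z/(2V)$. Markov's inequality, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\mathbb EW_1^2\le V$ give the standard Chernoff estimate
$$\mathbb P(F_t)\le\exp\Big\{\frac{uzT}2+(T-1)\Big(\frac{u^2V}2-uz\Big)\Big\}=\exp\Big\{-\frac{z^2(T-3)}{8V}\Big\}.$$
Since $z^2\ge1/V$, we get $\mathbb P(F_t)\le C/T^2$. The complement thus contributes at most $C\lambda^2TV\,\mathbb P(F_1)\le C\lambda^2/T$. Choosing $b\asymp T^{-1/(4+d)}$ gives (2). ∎
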